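# HOW MANY COMPONENTS OF A VECTOR CONTROL LYAPUNOV FUNCTION MUST BE CHECKED TOGETHER?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Karafyllis and Jiang showed that a single-input system is globally stabilizable if it has a vector control Lyapunov function. Their pointwise conditions involve two components at a time, but they also assume one local controller that serves all components near the equilibrium. We ask whether this assumption can likewise be checked on a bounded number of components. Consider a control-affine system with $n$ states and $m$ unconstrained inputs, and a family of functions satisfying the pointwise and small-gain conditions. We prove that a globally stabilizing $C^1$ feedback exists whenever every set of at most $2^m(mn-m+1)$ components has a $C^1$ local controller, and that no smaller number suffices. For one input the number is $2n$. For $C^\nu$ feedback with $2\le\nu<\infty$ we give explicit upper and lower bounds whose ratio tends to one as $n\to\infty$. For $C^\infty$ feedback no finite number suffices. The lower bounds come from smooth systems, flat at the origin, which have no locally stabilizing static feedback of the class in question.

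## 1. Introduction

A vector Lyapunov function certifies stability by several simple functions in place of a complicated one. Such functions have been used for feedback design in [13,16], and Karafyllis and Jiang [11] obtained a vector version of the Artstein–Sontag theorem [1,15]. In their setting each component has to decrease only where it dominates the others, in a sense specified by gain functions. For a single input their pointwise conditions involve at most two components, which makes them attractive for large systems.

One hypothesis of [11] is of a different nature. Property (vi) of their Definition 3.1 asks for a local controller of class $C^\nu$ that serves all components together. The stabilizer inherits its regularity at the equilibrium from this controller. The following question arises.

**(Q)** Suppose that every $N$ components have a common local controller of class $C^\nu$. How large must $N$ be to guarantee a global stabilizer of class $C^\nu$?

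Helly's theorem suggests $m+1$ if one thinks of input values, and $mn+1$ if one thinks of linear gains. Our main result (Theorem 3.3) shows that the answer for $\nu=1$ is $2^m(mn-m+1)$. It also determines the answer for every finite $\nu$ up to a factor that tends to one as $n\to\infty$. For a single input the picture is as follows.

| Feedback | Number of components |
|---|---|
| locally Lipschitz | $2$ suffice |
| $C^1$ | exactly $2n$ |
| $C^2$, $n\ge4$ | between $\left(1+\binom n2\right)(3\cdot2^{n-1}-2)$ and $\left(1+\binom n2\right)3\cdot2^{n-1}$ |
| $C^\infty$ | no finite number |

The difficulty lies entirely at the equilibrium, since strictly feasible affine inequalities have smooth solutions elsewhere (see [12]). The closest earlier results are the finiteness principles for smooth selections. Fefferman, Israel and Luli [5] showed that solvability with a controlled norm can be tested on boundedly many points. The sharp number for Lipschitz selections is $2^m$ [6]. For order $\nu$, Jiang, Luli and O'Neill [9] obtained the bound $2^{m\binom{n+\nu-1}{n}}$, extending [2,14]. Solvability of semialgebraic inequalities at singular points on the real line is studied in [8].

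These finiteness principles count points and control norms. Question (Q) counts components and asks for continuous derivatives at a point where infinitely many constraints accumulate. The controllers of different groups of components must then be reconciled with one Taylor polynomial. Our solution rests on a trade-off (Lemma 3.5): the larger a group that is needed to exclude a Taylor polynomial, the fewer Taylor coefficients it leaves free, and hence the fewer groups can be needed.

Section 2 recalls the two theorems that we use. Section 3 states the main result and proves the upper bounds. Section 4 constructs the systems that give the lower bounds, and Section 5 lists what remains open. Three lemmas are proved in the Appendix.

**Notation and Terminology.**

* $K_\infty$ is the class of increasing homeomorphisms of $[0,\infty)$. URGAS stands for uniformly robustly globally asymptotically stable, as in [11]. We write $a_+=\max(a,0)$.
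* For a fixed finite $\nu\ge1$, $\|F\|$ is the largest of the supremum norms on $\{|x|\le3\}$ of the derivatives of $F$ of order at most $\nu$. The derivatives of order $\nu-1$ need only be Lipschitz. Linear functionals carry the dual norm.
* A *jet* is a real polynomial map $L:\mathbb R^n\to\mathbb R^m$ of degree at most $\nu$ with $L(0)=0$.
* $\mathbb K$ is an ultrapower of $\mathbb R$ along a free ultrafilter on $\mathbb N$. Points and functions over $\mathbb K$ are classes of sequences of real ones, while "finite" keeps its ordinary meaning.
* In $\mathbb K$, $a\lesssim b$ means $|a|\le C|b|$ for some real $C$, and $a\ll b$ means $|a|\le c|b|$ for every real $c>0$. We write $a\approx b$ if $a-b\ll1$. An element $a\lesssim1$ is *bounded*, and its standard part is $\bar a\in\mathbb R$.

## 2. Background on Vector Lyapunov Functions and Smooth Selections

We consider the system
$$\dot x=f(d,x)+g(x)u,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m,\ d\in D. \tag{2.1}$$
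Here $D$ is compact and $g$ is locally Lipschitz. The map $f$ is continuous, locally Lipschitz in $x$ uniformly in $d$, and satisfies $f(d,0)=0$. Let $V_1,\dots,V_k\in C^1(\mathbb R^n;[0,\infty))$ and gains $\gamma_{i,j}$, $i\ne j$, satisfy the following hypotheses.

**(V1)** There are $a_1,a_2\in K_\infty$ with $a_1(|x|)\le\max_iV_i(x)\le a_2(|x|)$.

**(V2)** The gains are continuous, non-decreasing, positive definite and unbounded. For all distinct $i_1,\dots,i_r$ with $r\ge2$ and all $s>0$,
$$(\gamma_{i_1,i_2}\circ\dots\circ\gamma_{i_r,i_1})(s)<s.$$

The *active region* of the $i$-th component is
$$\mathcal A_i=\{x\ne0:\ \gamma_{i,j}(V_j(x))\le V_i(x)\text{ for all }j\ne i\}.$$
We put $\dot V_i(x,u)=\max_{d\in D}\nabla V_i(x)(f(d,x)+g(x)u)$, which is affine in $u$.

**Theorem 2.1** ([10]; see [11, Section 2]): *Assume (V1), (V2). Let $\kappa$ be a locally Lipschitz feedback with $\kappa(0)=0$. Suppose that $\dot V_i(x,\kappa(x))\le-\rho(V_i(x))$ on $\mathcal A_i$ for every $i$, where $\rho$ is continuous and positive definite. Then the closed-loop system is URGAS.*

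**Theorem 2.2** ([5, Theorem 3(B)]): *There are $k^\#$ and $C^\#$, depending only on $\nu,n,m$, with the following property. Let $K(x)\subseteq\mathbb R^m$ be closed and convex for each $x\in\mathbb R^n$. Suppose that for every set of at most $k^\#$ points, some map of $C^{\nu-1,1}(\mathbb R^n)$ norm at most $1$ takes its value in $K(x)$ at each of them. Then some map of norm at most $C^\#$ does so at every point.*

**Discussion and Explanations:**

**(a)** By [11, Lemma 3.6], no generality is lost by taking the gains positive definite and unbounded.

**(b)** Under (V1), (V2) we have $V_i>0$ on $\mathcal A_i$, and $\{x\in\mathcal A_i:a\le V_i(x)\le b\}$ is compact for $0<a\le b$.

**(c)** We omit the auxiliary functions of [11] that allow a transient phase far from the origin.

## 3. The Number of Components

**Definition 3.1:** *A family $V_1,\dots,V_k$ satisfying (V1), (V2) is a pointwise Vector Control Lyapunov Function (VCLF) for (2.1) if the following holds.*

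**(V3)** *For each $x\ne0$ there is $u$ such that $\dot V_i(x,u)<0$ for all $i$ with $x\in\mathcal A_i$.*

By Helly's theorem, (V3) can be checked on $m+1$ components at a time. For $m=1$ it is conditions (3.3), (3.4) of [11], up to the choice of the decay rate.

**Definition 3.2:** *A local controller for $T\subseteq\{1,\dots,k\}$ is a map $\kappa$ on a neighborhood of the origin such that $\kappa(0)=0$, and $\dot V_i(x,\kappa(x))<0$ for all $i\in T$ and all $x\in\mathcal A_i$ in that neighborhood.*

*For $\nu\in\{1,2,\dots,\infty\}$, let $N_\nu(n,m)$ be the least $N$ for which the following holds for all systems (2.1) and all pointwise VCLFs. If every set of at most $N$ components has a local controller of class $C^\nu$, then a feedback of class $C^\nu$, vanishing at the origin, makes (2.1) URGAS. If there is no such $N$, put $N_\nu(n,m)=\infty$.*

For finite $\nu$ define
$$W=\prod_{\beta\in\mathbb Z_{\ge0}^{n-1},\ |\beta|<\nu}(\nu+1-|\beta|)^m,\qquad M=m\binom{n+\nu-2}{\nu}. \tag{3.1}$$
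For $n=1$ this means $W=(\nu+1)^m$ and $M=0$.

**Theorem 3.3:** *Let $n,m\ge1$.*

**(a)** $N_1(n,m)=2^m(mn-m+1)$.

**(b)** *For $2\le\nu<\infty$,*
$$(M+1)\Big(W+1-\tfrac12(\nu+1)!\Big)\ \le\ N_\nu(n,m)\ \le\ \max\Big(M+1,\ \nu+\tfrac12(M+1)\Big)\,W. \tag{3.2}$$
*For $n\ge4$ the right-hand side equals $(M+1)W$. In particular, $N_\nu(n,m)\sim(M+1)W$ as $n\to\infty$ with $m,\nu$ fixed.*

**(c)** $N_\infty(n,m)=\infty$.

*Each lower bound is witnessed by disturbance-free $C^\infty$ systems with $C^\infty$ components, for which no static state feedback of class $C^\nu$ is even locally asymptotically stabilizing.*

For $\nu=1$ we have $W=2^m$ and $M=m(n-1)$, so the number in (a) is again $(M+1)W$. For $m=1$, the factor $W$ is the value conjectured by Brudnyi and Shvartsman for the finiteness number in Whitney's extension problem, and established by them for $\nu=2$ (see [3,4]).

By contrast, pairs suffice for locally Lipschitz feedback when $m=1$. If $\kappa_{ij}=\kappa_{ji}$ is a local controller for $\{i,j\}$, then $\max_i\min_j\kappa_{ij}$ lies between $\min_j\kappa_{lj}$ and $\max_j\kappa_{lj}$ for every $l$. It therefore serves all components.

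The upper bounds need two lemmas, whose proofs are in the Appendix. The first limits the size of an indecomposable system of constraints. Its point is the factor $2^{-p}$, which is gained when polynomials can be added without upsetting the constraints. The proof uses a tree of clusters, as do [2,14], together with Forney's minimal bases [7].

**Lemma 3.4:** *Let $E$ be a finite set. For $j\in E$ let $x_j\in\mathbb K^n$ with $\frac12\le|x_j|\le2$, let $\lambda_j\in\mathbb K^m$, and put $v_j(F)=\lambda_j\cdot F(x_j)$ and $\lambda=\sum_jv_j$. Let $\mathcal H$ be a real vector space of homogeneous polynomial maps $\mathbb R^n\to\mathbb R^m$ of degree $q\le\nu$. Assume:*

**(I)** $\|\lambda\|\lesssim1$.

**(II)** *For each $w\in\mathbb R^E$ with $\sum_jw_j=0$ there is $G$ with $\|G\|\ll1$ and $v_j(G)\approx w_j$ for all $j$.*

**(III)** *For each $P\in\mathcal H$ there is $G$ with $\|G-P\|\ll1$ and all $v_j(G)$ bounded.*

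*Then $|E|\le2^{-p}W$, where $p=\dim\mathcal H$ if $q<\nu$, and $p=(\dim\mathcal H-M)_+$ if $q=\nu$.*

For the second lemma, fix a pointwise VCLF and a continuous function $\sigma>0$ on a punctured neighborhood of the origin. A *constraint of color $i$* at $x\in\mathcal A_i$ is the inequality $\dot V_i(x,u)+\sigma(x)\le0$ in the unknown $u$.

A *sample* is a finite set of constraints $\alpha_j(u)\le0$ over $\mathbb K$, located at points $\varrho x_j$ with $0<\varrho\ll1$ and $\frac12\le|x_j|\le2$. It is *solvable at the jet $L$* if there is $F$ with $\|F\|\ll1$ and
$$\alpha_j\big(L(\varrho x_j)+\varrho^\nu F(x_j)\big)\le0\quad\text{for all }j. \tag{3.3}$$
Let $J(T)$ be the set of jets at which all samples with colors in $T$ are solvable. It is convex and shrinks as $T$ grows.

**Lemma 3.5:** *Let $X$ be a relatively open convex set of jets which is contained in $J(T')$ for every $T'\subsetneq T$, but not in $J(T)$.*

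**(i)** *There is an integer $p\ge0$ with $|T|\le2^{-p}W$ and $\dim X\le M+\nu p$. If all differences of elements of $X$ are homogeneous of degree $\nu$, then $\dim X\le M+p$.*

**(ii)** *If $X=\{L\}$, and $L'-L$ has a nonzero term of degree less than $\nu$ for some $L'\in J(T)$, then $|T|\le W/2$.*

**Proof of the upper bounds in Theorem 3.3:**

*Step 1: A local controller for all components suffices.* The inputs allowed by (V3) at $x$ form a convex set. Each of them is also allowed near $x$, because the regions $\mathcal A_i$ are closed in $\mathbb R^n\setminus\{0\}$. A partition of unity therefore joins the local controller to a $C^\nu$ feedback with $\dot V_i<0$ on every $\mathcal A_i$. Item (b) of Section 2 provides a function $\rho$, and Theorem 2.1 applies.

It remains to bound the size of a minimal set of components without a $C^\nu$ local controller. Relabel such a set as $\{1,\dots,N\}$, where we may assume $N\ge2$. Let $\kappa_c$ be a $C^\nu$ local controller for this set with $c$ removed. Choose $\sigma$ so small that, near the origin, each $\kappa_c$ satisfies all constraints of the other $N-1$ colors. The Taylor polynomials of the $\kappa_c$ show that
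$$J(T)\ne\emptyset\quad\text{for every }T\subsetneq\{1,\dots,N\}. \tag{3.4}$$

*Step 2: $J(\{1,\dots,N\})$ is empty.* Suppose that it contains $L$. Take the real scale $\varrho=2^{-q}$ and at most $k^\#$ points of the annulus $\frac12\le|x|\le2$. Consider the least norm of a map $F$ satisfying (3.3) for all constraints of colors $1,\dots,N$ at the corresponding points. Let $\varepsilon_q$ be the supremum of this norm over all choices of points. Then $\varepsilon_q\to0$, since otherwise a subsequence would define a sample that is not solvable at $L$.

Theorem 2.2, with a fixed cutoff, gives maps $F_q$ that satisfy these constraints on the whole annulus and have $\|F_q\|\to0$. After mollification they are smooth and satisfy the constraints with $\sigma/2$ in place of $\sigma$. Take $\chi\ge0$ smooth and supported in the annulus, with $\sum_q\chi(2^qx)=1$ for $x\ne0$. For small $x$ put
$$\kappa(x)=L(x)+\sum_q\chi(2^qx)\,2^{-q\nu}F_q(2^qx).$$
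The derivatives of $\kappa-L$ of order $a\le\nu$ are $o(|x|^{\nu-a})$, so $\kappa$ is of class $C^\nu$. By convexity it is a local controller for $\{1,\dots,N\}$, a contradiction.

*Step 3: A simplex of jets.* Consider the families $\mathcal F$ of subsets of $\{1,\dots,N\}$ that are closed under taking subsets and satisfy $\bigcap_{T\in\mathcal F}J(T)=\emptyset$. Choose a minimal one, and let $T_1,\dots,T_b$ be its maximal members. By (3.4) they cover $\{1,\dots,N\}$, so $N\le\sum_i|T_i|$.

By minimality, there is a jet $L_i$ that belongs to $J(T)$ for all $T\in\mathcal F$ except $T_i$. The convex hull of $\{L_i:i\in I\}$ lies in $J(T)$ for every $T\in\mathcal F\setminus\{T_i:i\in I\}$. Hence disjoint index sets have disjoint hulls. By Radon's theorem, $L_1,\dots,L_b$ are the vertices of a simplex of dimension $b-1$.

*Case 1: All $L_i-L_l$ are homogeneous of degree $\nu$.* This is always so when $\nu=1$. A change of $L$ by a homogeneous map $P$ of degree $\nu$ is compensated in (3.3) by replacing $F$ with $F-P$. Therefore $J(T_i)$ meets the simplex in a closed set. Since it misses $L_i$, it does not contain the open simplex.

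Lemma 3.5(i) gives $p$ with $|T_i|\le2^{-p}W$ and $b\le M+1+p\le2^p(M+1)$. Thus $b\,|T_i|\le(M+1)W$ for every $i$, and $N\le(M+1)W$.

*Case 2: Some difference has a term of lower degree.* Then for each $i$ some $L_l-L_i$ has such a term. Lemma 3.5(ii) gives $|T_i|\le W/2$ for all $i$.

The barycenter of the simplex lies outside some $J(T_i)$; give this index the number $b$. The barycenter of the face spanned by the remaining vertices lies outside $J(T_i)$ for one of the remaining indices; give it the number $b-1$, and continue. Lemma 3.5(i), applied to the open face spanned by $L_1,\dots,L_i$, gives $|T_i|\le2^{-p}W$ with $i\le M+1+\nu p$. Consequently
$$N\le\tfrac12(M+1)W+\nu W\sum_{p\ge1}2^{-p}=\Big(\nu+\tfrac12(M+1)\Big)W.$$

Finally, for $n\ge4$ we have $M\ge\frac12(\nu+1)(\nu+2)\ge2\nu$, so the maximum in (3.2) is $M+1$. ◁

## 4. Systems without Regular Stabilizers

We first show that a sequence of inequalities on a feedback can be imposed by the dynamics.

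**Lemma 4.1:** *Let $x_j\ne0$, $j\in\mathbb N$, be distinct points tending to the origin. Give each a vector $\lambda_j\in\mathbb R^m$ and a color in $\{1,\dots,k\}$, where $k\ge2$. Consider the inequalities*
$$\lambda_j\cdot\kappa(x_j)<-1. \tag{4.1}$$
*Suppose that for each color $c$, some $\kappa_c\in C^\nu$ with $\kappa_c(0)=0$ satisfies all inequalities of the other colors. Suppose also that no $C^\nu$ map satisfies all but finitely many of them.*

*Then there is a $C^\infty$ system with a $C^\infty$ pointwise VCLF $V_1,\dots,V_k$ such that every $k-1$ components have a $C^\nu$ local controller, while no $C^\nu$ feedback is locally asymptotically stabilizing. Hence $N_\nu(n,m)\ge k$.*

**Proof:** All $\lambda_j$ are nonzero. Choose disjoint closed balls $B_j$ about $x_j$, of radius less than $|x_j|/2$, on which $\lambda_j\cdot\kappa_c<-1$ for every $c$ other than the color of $j$. Take smooth $\chi_j,\tilde\chi_j$ with values in $[0,1]$ and support in $B_j$, such that $\chi_j(x_j)=1$ and $\tilde\chi_j=1$ on the support of $\chi_j$. Define
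$$\dot x=\psi(x)\Big(-1+\sum_j\chi_j(x)(\lambda_j\cdot u+2)\Big)x,\qquad V_i(x)=|x|^2\Big(1+\sum_{j\text{ of color }i}\varepsilon_j\tilde\chi_j(x)\Big). \tag{4.2}$$

Here $\psi$ is smooth, positive away from the origin, and so flat at the origin that the system is $C^\infty$. The numbers $\varepsilon_j>0$ are so small that $V_i\in C^\infty$ and $\nabla V_i(x)x>0$ for $x\ne0$. Let all gains equal one function $\gamma\in K_\infty$ with $\gamma(s)<s$ for $s>0$, so close to the identity that $\gamma((1+\varepsilon_j)|x|^2)>|x|^2$ on every $B_j$. These choices are possible because the balls accumulate only at the origin.

Hypotheses (V1), (V2) hold. On the support of $\chi_j$, only the component with the color of $j$ is active. For $x\neq0$, every $\dot V_i$ has the sign of the bracket in the differential equation. Taking $\lambda_j\cdot u=-2$ on $B_j$ proves (V3), and $\kappa_c$ is a local controller for all components except $c$.

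Under any $C^\nu$ feedback each ray from the origin is invariant. If (4.1) fails for $j$, the solution starting at $x_j$ never comes closer to the origin. A locally stabilizing feedback would therefore satisfy (4.1) for all large $j$. ◁

**Example 4.2:** Let $n=2$, $m=1$ and $x=(t,y)$. For large $q$, put $a=4^{-q}$ and $h=a^2$. Impose four inequalities, one of each color:
$$\kappa(a,h)<-h,\qquad\kappa(a,0)>h,\qquad\kappa(2a,h)>h,\qquad\kappa(2a,0)<-h.$$
For a $C^1$ function, the first two colors force $\partial_y\kappa(0)\le-2$ and the last two force $\partial_y\kappa(0)\ge2$. Any three colors are satisfied by $-4y$ or $4y$, corrected by bumps of height $O(h)$ and radius $a/10$. The slopes of the bumps tend to zero, so the corrected function is $C^1$. Hence $N_1(2,1)\ge4$. ◁

The next lemma supplies the higher-order analogue of the two pairs in this example. It is proved in the Appendix by nesting finite differences at separated scales, an idea that also underlies the sharpness examples in [4].

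Write $x=(t,y)\in\mathbb R\times\mathbb R^{n-1}$. Let $\mathcal Y$ be the space of $\mathbb R^m$-valued polynomials in $y$ that are homogeneous of degree $\nu$. Its dimension is $M$.

**Lemma 4.3:** *If $n\ge2$, let $N=W+1-\frac12(\nu+1)!$ and $\Lambda F=\xi\cdot\partial_v^\nu F$, where $\xi\in\mathbb R^m$ and $v\in\{0\}\times\mathbb R^{n-1}$ are nonzero. If $n=1$, let $N=W$ and $\Lambda=0$.*

*Let $B\subseteq\{|x|\le1\}$ be a ball centered on the $t$-axis, let $\varepsilon>0$, and let finitely many pairs $(P,w)\in\mathcal Y\times\mathbb R^N$ with $\sum_jw_j=\Lambda P$ be given. Then there are distinct $x_1,\dots,x_N\in B$, vectors $\lambda_j$ and a probability measure $\mu$ on $B$ such that:*

**(B1)** $\big|\sum_j\lambda_j\cdot F(x_j)-\int\Lambda F\,d\mu\big|\le\varepsilon\|F\|$ *for all $F\in C^\nu$.*

**(B2)** *For each given pair there is a smooth map $C$, supported in $B$, with $\|C\|\le\varepsilon$ and $|\lambda_j\cdot(P+C)(x_j)-w_j|\le\varepsilon$ for all $j$.*

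**Proof of the lower bounds in Theorem 3.3:** Let $\nu$ be finite and $n\ge2$. The operators $\xi\cdot\partial_v^\nu$ span $\mathcal Y^*$, so we may choose a basis $\Lambda_1,\dots,\Lambda_M$ among them. Each coordinate of $\xi\cdot\partial_v^\nu$ in this basis is a nonzero polynomial in $(\xi,v)$. Hence some operator $\Lambda_0$ of the same form has all its coordinates nonzero. Rescaling the vectors $\xi$, we obtain
$$\Lambda_0+\dots+\Lambda_M=0, \tag{4.3}$$
and any $M$ of these operators are independent on $\mathcal Y$. Identity (4.3) holds on all $C^\nu$ maps, since it involves only $y$-derivatives of order $\nu$. For $n=1$ take $\Lambda_0=0$.

Use the $(M+1)N$ colors $(a,j)$ with $0\le a\le M$ and $1\le j\le N$. For each $a$ choose $P_a\in\mathcal Y$ with $\Lambda_bP_a=-2N$ for all $b\ne a$. For the color $(a,j)$ and the operator $\Lambda_b$, form the pair $(P_a,w)$ as follows. All entries of $w$ equal $-2$, except that for $b=a$ the $j$-th entry is determined by $\sum_lw_l=\Lambda_aP_a$.

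Apply Lemma 4.3, with these pairs, infinitely often to each $\Lambda_b$. Use disjoint balls that avoid the origin and tend to it, and tolerances $\varepsilon<1$ that tend to zero. The $j$-th point of each application to $\Lambda_b$ receives the color $(b,j)$.

The sum of $P_a$ and the corrections belonging to $(a,j)$ is of class $C^\nu$, because the corrections have disjoint supports and norms tending to zero. By (B2) it satisfies (4.1) for all colors except $(a,j)$. If a $C^\nu$ map $\kappa$ satisfied all but finitely many inequalities, (B1) would give $\Lambda_b\kappa(0)\le-N$ for every $b$, contradicting (4.3). Lemma 4.1 yields the lower bounds in (a) and (b).

For (c), fix any $s\ge1$. For large $q$ put $h=2^{-q^2}$. For $j=0,\dots,s$ give the point $(2^{-q}+jh,0)$ the color $j$ and the vector
$$\lambda_j=(-1)^j\tbinom sj\,h^{1/2-s}e_1.$$
For a smooth $\kappa$, the sum of the $s+1$ numbers $\lambda_j\cdot\kappa(x_j)$ is $O(h^{1/2})$. So (4.1) cannot hold for all of them once $q$ is large.

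On the other hand, any fixed values with sum zero are attained by a polynomial in $t-2^{-q}$ of degree less than $s$, with coefficients $O(h^{1/2})$. Take the value $-2$ for all colors but one, cut off at radius $2^{-q-2}$, and sum over $q$. The result is $C^\infty$. Thus $N_\infty(n,m)\ge s+1$ for every $s$. ◁

## 5. Concluding Remarks

For every finite order of smoothness, the local controller hypothesis of [11] can be checked on a number of components that does not depend on the size of the family. Unlike the number needed for the pointwise conditions, it grows with the state dimension: linearly for $C^1$ feedback, and at least exponentially from $C^2$ on.

The following questions are not settled here:

i) the exact value of $N_\nu(n,m)$ within the bounds (3.2) for $\nu\ge2$,

ii) whether smaller numbers suffice for analytic data, for linear gains, or for the components $V_i=x_i^2/2$ of [11, Section 4]. Our upper bounds cover these cases under (V1)–(V3), but our examples use flat functions and gains very close to the identity.

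## References

[1] Z. Artstein, "Stabilization with relaxed controls", *Nonlinear Analysis*, 7, 1983, 1163–1173.

[2] E. Bierstone and P. D. Milman, "$C^m$-norms on finite sets and $C^m$ extension criteria", *Duke Math. J.*, 137, 2007, 1–18.

[3] Yu. Brudnyi and P. Shvartsman, "Generalizations of Whitney's extension theorem", *Int. Math. Res. Notices*, 1994, 129–139.

[4] Yu. Brudnyi and P. Shvartsman, "Whitney's extension problem for multivariate $C^{1,\omega}$-functions", *Trans. Amer. Math. Soc.*, 353, 2001, 2487–2512.

[5] C. Fefferman, A. Israel and G. K. Luli, "Finiteness principles for smooth selection", *Geom. Funct. Anal.*, 26, 2016, 422–477; arXiv:1511.04804.

[6] C. Fefferman and P. Shvartsman, "Sharp finiteness principles for Lipschitz selections", *Geom. Funct. Anal.*, 28, 2018, 1641–1705.

[7] G. D. Forney, "Minimal bases of rational vector spaces, with applications to multivariable linear systems", *SIAM J. Control*, 13, 1975, 493–520.

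[8] F. Jiang and G. K. Luli, "Smooth solutions to systems of linear inequalities on $\mathbb R$", arXiv:2606.22805.

[9] F. Jiang, G. K. Luli and K. O'Neill, "On the shape fields finiteness principle", arXiv:2010.09827.

[10] I. Karafyllis and Z.-P. Jiang, "A vector small-gain theorem for general nonlinear control systems", *IMA J. Math. Control Inform.*, 28, 2011, 309–344.

[11] I. Karafyllis and Z.-P. Jiang, "Global stabilization of nonlinear systems based on vector control Lyapunov functions", arXiv:1201.2478.

[12] P. Mestres, J. Cortés and E. D. Sontag, "Universal formulas for safe control and their neural network approximations", arXiv:2505.24744.

[13] S. G. Nersesov and W. M. Haddad, "On the stability and control of nonlinear dynamical systems via vector Lyapunov functions", *IEEE Trans. Automat. Control*, 51, 2006, 203–215.

[14] P. Shvartsman, "The Whitney extension problem and Lipschitz selections of set-valued mappings in jet-spaces", *Trans. Amer. Math. Soc.*, 360, 2008, 5529–5550.

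[15] E. D. Sontag, "A 'universal' construction of Artstein's theorem on nonlinear stabilization", *Systems Control Lett.*, 13, 1989, 117–123.

[16] D. Xu and V. Ugrinovskii, "Decentralized measurement feedback stabilization of large-scale systems via control vector Lyapunov functions", arXiv:1310.0607.

# Appendix

With $x=(t,y)$, index the monomials $y^\beta e_c$, where $|\beta|<\nu$ and $1\le c\le m$, by $i=1,\dots,r$. Put $s_i=\nu-|\beta|$, so that $W=\prod_i(s_i+1)$.

**Proof of Lemma 3.4:**

*Step 1: Normalization.* Moving the points by amounts $\ll1/(1+\max_j|\lambda_j|)$ preserves (I)–(III), so we may assume that they are distinct.

They all have the same standard part. Otherwise, take a real smooth $\chi$ equal to $1$ near one standard part and to $0$ near the others. For $G$ as in (II) we would have $\lambda(\chi G)\approx0$. A proper partial sum of $w$ would then vanish for every $w$ with sum zero, which is impossible.

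After a generic real rotation we have $|t_j|\gtrsim1$ and $|x_j-x_l|\lesssim|t_j-t_l|$ for all $j,l$.

Choose the maps $G$ in (II) and (III) on bases and extend linearly. Take $K\gg1$ such that $K\|G\|\ll1$ for the maps in (II). Multiply these maps by $K$ and divide every $\lambda_j$ by $K$. We obtain a finite-dimensional real space $\mathcal G=\mathcal G_0\oplus\mathcal H$ whose elements are represented by maps of bounded norm. Now $\|\lambda\|\ll1$, and the elements of $\mathcal G_0$ have infinitesimal norm. The functionals $\bar v_j\in\mathcal G^*$ vanish on $\mathcal H$, and their only linear relation is $\sum_j\bar v_j=0$.

*Step 2: Sections.* A *section* is a $\mathbb K[t]$-linear map $\omega$ from the free $\mathbb K[t]$-module on the $r$ monomials to $\mathbb K[t]$. Choose a base point $x_0=(t_0,y_0)$ among the $x_j$ and a radius $0<h\le1$. With $t=t_0+h\tau$, define
$$\omega_i(\tau)=h^{s_i}\,\omega\big((y-y_0)^\beta e_c\big),\qquad\phi(\tau)G=\omega(T_{x_0}G)\quad(G\in\mathcal G),$$
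where $T_{x_0}G$ is the Taylor polynomial of degree $\nu-1$. Put
$$[\omega]=\big((\tau^{s_i}\omega_i)_{i\le r},\ \phi\big).$$
This is a polynomial vector in $\tau$, and changing $h$ only rescales $\tau$. The standard parts of those $[\omega]$ with bounded coefficients form an $\mathbb R[\tau]$-module $\mathcal K(x_0,h)\subseteq(\mathbb R^r\oplus\mathcal G^*)[\tau]$. Its rank is at most $r$, because all minors of order $r+1$ vanish.

Let $U\subseteq\mathcal G^*$ be a subspace. For a nonzero real polynomial vector, let $\deg_U$ be its degree, increased by $1$ if its top coefficient lies in $U$. Let $\operatorname{ord}_U$ be its order at $\tau=0$, increased by $1$ if its lowest nonzero coefficient lies in $U$. The vectors with $\operatorname{ord}_U>e$, together with $0$, form a linear subspace.

For a list $d$ of non-negative integers put
$$\mu_d(e)=\sum_l(e+1-d_l)_+,\qquad\Pi(d)=\prod_l(d_l+1).$$
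On the non-negative integers, $\log(1+z)$ is a series in the functions $\min(z,e+1)$, $e\ge0$, with non-negative coefficients. Hence, for lists of equal length,
$$\mu_{d'}(e)\ge\mu_d(e)\text{ for all integers }e\ge0\quad\Longrightarrow\quad\Pi(d')\le\Pi(d). \tag{A.1}$$

Call a list $d$ of length $r$ a *degree bound* for $(\mathcal K(x_0,h),U)$ if, for every $e\ge0$, some real subspace of dimension $\mu_d(e)$ has $\deg_U\le e$ on its nonzero elements. Define an *order bound* in the same way with $\operatorname{ord}_U$. Then
$$\text{an order bound at radius }h\text{ is a degree bound at every radius }h'\ll h. \tag{A.2}$$

To see this, lift a basis of the given subspace to sections and take their $\mathbb K$-span. Every nonzero element of the span, after normalization, has its standard part in that subspace. Let $a$ be the order of this standard part. At radius $h'$, the coefficients of $\tau^l$ with $l>a$ are infinitely smaller than that of $\tau^a$. So the new standard part has degree less than $a$, or it has degree $a$ and the same coefficient up to a scalar. The new standard parts form a real space of the same dimension, by Gaussian elimination with largest pivots. This proves (A.2).

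*Step 3: The initial bound.* Take $h=1$ and let $U$ be the span of all $\bar v_j$. In $\mathcal K(x_0,1)$ the $\omega_i$ are arbitrary real polynomials, and $\phi=\sum_i\omega_i\Gamma_i$. Here each $\Gamma_i(\tau)$ vanishes on $\mathcal G_0$. For $P\in\mathcal H$, the number $\Gamma_i(0)P$ is the coefficient of $(y-\bar y_0)^\beta e_c$ in $P(\bar t_0,y)$.

Since $\bar t_0\ne0$, the homogeneous map $P$ is determined by $P(\bar t_0,\cdot)$. Thus the common kernel of the $\Gamma_i(0)$ in $\mathcal H$ is zero if $q<\nu$, and has dimension at most $M$ if $q=\nu$. So the $\Gamma_i(0)$ are independent for $i$ in some set $I_0$ of size $p$.

Because $U$ vanishes on $\mathcal H$, the condition $\operatorname{ord}_U>e$ forces $\phi$ and all $\tau^{s_i}\omega_i$ to be divisible by $\tau^{e+1}$. These are at least
$$p(e+1)+\sum_{i\notin I_0}(e+1-s_i)_+$$
independent linear conditions. Hence the list obtained from $(s_i)$ by replacing the entries in $I_0$ by zero is an order bound. Its product $\Pi$ is at most $2^{-p}W$. This settles the case $|E|=1$.

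Call $S\subseteq E$ a *cluster* if its diameter is infinitely smaller than its distance from $E\setminus S$. In particular, $E$ is a cluster. By (A.2), it remains to prove the following.

**Claim.** *Let $S$ be a cluster of diameter $h>0$ with base point $x_0\in S$. Let $U$ be spanned by the $\bar v_j$ of the other points of $S$. Then every degree bound $d$ for $(\mathcal K(x_0,h),U)$ satisfies $|S|\le\Pi(d)$.*

*Step 4: Subclusters.* We use induction on $|S|$. The relation $|x_j-x_l|\ll h$ splits $S$ into clusters $S_1,\dots,S_b$ with $b\ge2$. Their $\tau$-coordinates have distinct standard parts $\tau_a$. Choose a base point in each, with $x_0$ in $S_1$, and let $U_a$ be the corresponding subspaces.

Moving the base point within $S$ shifts $\tau$. It adds to $\omega_i$ a bounded combination of the $\omega_l$ with $s_l>s_i$. By Taylor's theorem, it adds to $\phi$ a combination of the $\omega_i$ with bounded polynomial coefficients. It therefore identifies the modules at radius $h$ and preserves the degree of the first block $(\tau^{s_i}\omega_i)$. It also preserves, up to the shift, the submodule $\mathcal N\subseteq\mathcal G^*[\tau]$ on which this block vanishes.

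Every module of real polynomial vectors has a basis with linearly independent top coefficients [7]. If $c$ is the list of its degrees, the elements of degree at most $e$ form a space of dimension $\mu_c(e)$. Let $c$ be this list for the module of first blocks. Let $\phi_1,\dots,\phi_\rho$ be such a basis of $\mathcal N$, with degrees $n_1\le\dots\le n_\rho$, and let $X_l$ be the span of the first $l$ top coefficients. Put
$$\hat n_l=n_l+\dim(X_l\cap U)-\dim(X_{l-1}\cap U).$$
If $l$ is the number of degrees $n_i\le e$, then
$$\mu_{\hat n}(e)=\sum_{i\le l}(e+1-\hat n_i)=\mu_n(e)-\dim(X_l\cap U). \tag{A.3}$$

Choose elements of $\mathcal N$ of degree $e$ whose top coefficients form a basis of $X_l\cap U$. Their span meets trivially every subspace of $\mathcal N$ on which $\deg_U\le e$. Such a subspace therefore has dimension at most $\mu_{\hat n}(e)$. It follows that $\mu_d\le\mu_{\hat n}+\mu_c$. The list $(\hat n,c)$ has at most $r$ entries, and letting $e\to\infty$ shows that it has exactly $r$. By (A.1),
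$$\Pi(\hat n)\,\Pi(c)\le\Pi(d). \tag{A.4}$$

Let $\mathcal M_a=\mathcal G^*[\tau]+(\tau-\tau_a)^{-1}U_a$. Let $z_1^a\le\dots\le z_\rho^a$ be the orders at $\tau_a$ of the invariant factors of the inclusion $\mathcal N\subseteq\mathcal M_a$.

With the base point in $S_a$, an element of $\mathcal N$ has $\operatorname{ord}_{U_a}>e$ exactly when it lies in $(\tau-\tau_a)^{e+1}\mathcal M_a$. These elements have codimension $\mu_{z^a}(e)$ in $\mathcal N$. Moreover, an element whose first block is nonzero and of degree at most $e$ has $\operatorname{ord}_{U_a}\le e$. Hence $(z^a,c)$ is an order bound at this base point.

By (A.2) and induction, $|S_a|\le\Pi(z^a)\Pi(c)$; for a single point this is trivial. In view of (A.4), the Claim follows from
$$\sum_a\Pi(z^a)\le\Pi(\hat n). \tag{A.5}$$

*Step 5: A distinguished vector.* Put $u_a=\sum_{j\in S_a}\bar v_j$. We show that
$$\Psi(\tau)=\sum_a\frac{u_a}{\tau-\tau_a}$$
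lies in the $\mathbb R(\tau)$-span of $\mathcal N$. Consider the section
$$\omega(P)=\pi(t)\sum_{j\in E}\frac h{t-t_j}\,\lambda_j\cdot P(t,y_j),\qquad\pi(t)=\prod_{j\in E}\frac{t-t_j}{\max(h,|t_j-t_0|)}.$$
As a polynomial in $\tau$, $\pi$ has a nonzero standard part $\bar\pi$.

Fix a real $\tau\notin\{\tau_a\}$. Put $\zeta=t_0+h\tau$ and $R(x)=(h^2+|x-x_0|^2)^{1/2}$. Then $|\zeta-t_j|\gtrsim R(x_j)$ for all $j$. Multiplying $h/(\zeta-t)$ by a real cutoff function of $(\zeta-t)/R$ gives a function $\theta$ with
$$\theta(x_j)=\frac h{\zeta-t_j},\qquad|\nabla^l\theta|\lesssim R^{-l}.$$
Since $\|\lambda\|\ll1$, we have $\lambda(\theta F)\approx0$ whenever $|\nabla^lF|\lesssim R^{\nu-l}$ for $l\le\nu$.

This applies to $F=h^{s_i}(y-y_0)^\beta e_c$ and gives $\omega_i(\tau)\approx0$. It also applies to $F=G-P$, where $P=T_{x_0}G$. Write $P(\zeta,y)=P(t,y)+(\zeta-t)Q(t,y)$ with $\|Q\|\lesssim1$. Then
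$$\phi(\tau)G=\pi(\zeta)\big(\lambda(\theta P)+h\lambda(Q)\big)\approx\pi(\zeta)\,\lambda(\theta G)\approx\bar\pi(\tau)\Psi(\tau)G.$$
These relations hold for infinitely many real $\tau$. Hence $[\omega]$ has bounded coefficients and $\bar\pi\Psi\in\mathcal N$. In particular $\rho\ge1$.

*Step 6: Proof of (A.5).* Put $U_1'=U_1$ and $U_a'=U_a\oplus\mathbb Ru_a$ for $a\ge2$, so that $U=\bigoplus_aU_a'$. Let
$$\mathcal M=\mathcal G^*[\tau]+\sum_a(\tau-\tau_a)^{-1}U_a'.$$
For $l\le\rho$, let $\mathcal N_l$ and $\mathcal L_l$ be the spans of $\phi_1,\dots,\phi_l$ over $\mathbb R[\tau]$ and $\mathbb R(\tau)$, respectively. Consider the inclusions
$$\mathcal N_l\ \subseteq\ \mathcal L_l\cap\sum_a\mathcal M_a\ \subseteq\ \mathcal L_l\cap\mathcal M.$$

The first has real codimension at least $\sum_a(z_1^a+\dots+z_l^a)$. Indeed, in a basis of $\mathcal M_a$, all minors of order $l$ of $\phi_1,\dots,\phi_l$ vanish at $\tau_a$ to order at least $z_1^a+\dots+z_l^a$. For $l=\rho$ the second has codimension at least $b-1$, as the residues of the vectors $\Psi\prod_{a'\ne a}(\tau-\tau_{a'})$, $a\ge2$, show.

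To bound the total codimension from above, take a basis of $\mathcal L_l\cap\mathcal M$ with independent top coefficients at infinity. These coefficients lie in $X_l$. Since the $U_a'$ are independent, all degrees are at least $-1$, and a vector of degree $-1$ has its top coefficient in $U$. The total codimension is the degree of the determinant relating this basis to $\phi_1,\dots,\phi_l$, which is the difference of the two sums of degrees. It is therefore at most
$$n_1+\dots+n_l+\dim(X_l\cap U)=\hat n_1+\dots+\hat n_l.$$

Let $Z=\sum_az^a+(0,\dots,0,b-1)$. We have shown that the partial sums of $Z$ do not exceed those of $\hat n$. By (A.3), $\mu_Z\ge\mu_{\hat n}$, and so $\Pi(Z)\le\Pi(\hat n)$. Since $\Pi-1$ is superadditive on lists,
$$\Pi(Z)-1\ge\sum_a\big(\Pi(z^a)-1\big)+b-1.$$
This proves (A.5), the Claim and the lemma. ◁

**Proof of Lemma 3.5:** Among the samples with colors in $T$ that are unsolvable at some point of $X$, choose one, $E$, with the fewest elements. All colors of $T$ occur in it, so $|T|\le|E|$. Each $E\setminus\{j\}$ is solvable at every point of $X$.

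Let $E$ be unsolvable at $L^*\in X$. Then for some real $c>0$, system (3.3) at $L^*$ has no solution with $\|F\|\le c$. Separating a compact convex set from the negative orthant gives multipliers $\theta_j\ge0$ with the following property. If
$$r_j(L,F)=\theta_j\,\alpha_j\big(L(\varrho x_j)+\varrho^\nu F(x_j)\big),$$
then $\sum_jr_j(L^*,F)>0$ whenever $\|F\|\le c$.

Let $v_j(F)$ be the part of $r_j$ that is linear in $F$. Write $\sum_jr_j=\ell(L)+\lambda(F)$, with $\ell$ affine. Then $\ell(L^*)>0$ and $\ell(L^*)\ge c\|\lambda\|$.

Scale the multipliers so that $\ell$ has maximum $1$ on a small closed ball about $L^*$ in $X$. Then (I) holds, and the linear part of $\ell$ along $X$ is bounded. Thus $\frac12\le\ell\le1$ on a nonempty relatively open set $X'\subseteq X$.

Fix $L\in X'$ and let $F_j$ solve $E\setminus\{j\}$ at $L$. The matrix $(r_l(L,F_j))_{l,j}$ has non-positive off-diagonal entries, and its column sums are $\approx\ell(L)$. It is thus strictly diagonally dominant with positive diagonal, so its inverse is non-negative. Normalizing the columns of the inverse gives convex combinations $F_{L,j}$ of the maps $F_l$ with
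$$r_l(L,F_{L,j})=0\quad(l\ne j),\qquad r_j(L,F_{L,j})\approx\ell(L). \tag{A.6}$$
The differences of the $F_{L,j}$ establish (II). Fix an index $j_0\in E$.

(i) For $1\le q\le\nu$, consider the jets $Q$ parallel to $X$ that have no terms of degree less than $q$. Let $\mathcal H_q$ be the space of their parts of degree $q$. Then $\sum_q\dim\mathcal H_q=\dim X$. For such a $Q$, small enough that $L+Q\in X'$, put
$$G(x)=\varrho^{-q}Q(\varrho x)+\varrho^{\nu-q}\big(F_{L+Q,j_0}(x)-F_{L,j_0}(x)\big). \tag{A.7}$$
This map is infinitely close in norm to the part of $Q$ of degree $q$. Moreover,
$$v_j(G)=\varrho^{\nu-q}\big(r_j(L+Q,F_{L+Q,j_0})-r_j(L,F_{L,j_0})\big)$$
is bounded by (A.6). Hence (III) holds for every $\mathcal H_q$. Take for $p$ the largest of the $\nu$ exponents given by Lemma 3.4. Both bounds on $\dim X$ follow.

(ii) Let $Q=L'-L$, and let $q<\nu$ be its lowest degree. Define $G$ by (A.7), with a solution of $E$ at $L'$ in place of $F_{L+Q,j_0}$. Then all $v_j(G)$ are non-positive, and their sum $\lambda(G)$ is bounded. So each is bounded, and Lemma 3.4 applies with $p=1$. ◁

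**Proof of Lemma 4.3:** All quantities in this proof are real. After a translation in $t$ and linear changes of $y$ and $u$, the ball is centered at the origin and, for $n\ge2$, $\Lambda F=\partial_{y_1}^\nu F_1$. All functionals below are supported near the origin, so the domain used in the norm affects only constants.

Order the monomials $\mathfrak m_i=y^\beta e_c/\beta!$ first by $c$, then by $\beta_{n-1}$, and so on down to $\beta_1$. Put $\partial_iF=\partial_y^\beta F_c$ and $\partial_{r+1}=0$. Let $\mathcal J_i$ consist of the polynomial maps containing no term $t^a\mathfrak m_l$ with $l<i$. It is closed under multiplication by polynomials, and $\mathcal Y\subseteq\mathcal J_{r+1}$.

Say that $(i,\vartheta)$ *has blocks of size $N$* if the assertion of the lemma holds with two changes:

* the functional approximated in (B1) is $\partial_iF(0)+\vartheta\int\Lambda F\,d\mu$;
* the given pairs have $P\in\mathcal J_i$ and $\sum_jw_j=\partial_iP(0)+\vartheta\Lambda P(0)$.

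Evaluation of $F_1$ at the origin shows that $(1,0)$ has blocks of size $1$. We prove two rules.

**Rule 1.** *If $(i,0)$ has blocks of size $N$, and $(i,\eta\vartheta)$ has blocks of size $N'$ for all $\eta\ne0$, then $(i+1,\vartheta)$ has blocks of size $s_iN+N'$.*

Write $s=s_i$, let $h\to0$, and put $\eta=h^{s-1/3}$. Define an invertible operator $\Phi$ on maps as follows.

1. If $n\ge2$ and $s\ge2$, then $\mathfrak m_{i+1}$ is a multiple of $y_1\mathfrak m_i$. Substitute $y_1+\eta$ for $y_1$.
2. If $s=1$ and $\mathfrak m_{i+1}$ has the same component $c$, let $l$ be the first index with $\beta_l>0$. Then $\mathfrak m_{i+1}$ is a multiple of $y_{l+1}y_l^{-\beta_l}\mathfrak m_i$. Substitute $y_{l+1}+\eta y_l^{\beta_l}/\beta_l!$ for $y_{l+1}$.
3. If $\mathfrak m_i$ is the last monomial of its component, put $\Phi F=F+\eta F_{c+1}\mathfrak m_i$, with $F_{m+1}=0$.

In each case $\partial_i\Phi F(0)=\partial_iF(0)+\eta\,\partial_{i+1}F(0)+O(\eta^2)\|F\|$. Put
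$$\xi_0(F)=\eta^{-1}\partial_i\Phi F(0),\qquad\xi_a(F)=\eta^{-1}(-1)^a\tbinom sa\,\partial_iF(ah,0)\quad(1\le a\le s).$$
Their sum is $\partial_{i+1}F(0)+O(h^s/\eta+\eta)\|F\|$, and the error factor tends to zero.

We represent $\xi_0,\dots,\xi_{s-1}$ by scaled translates of blocks for $(i,0)$, the first being applied to $\Phi F$. Each $\lambda_j\cdot\Phi F(x_j)$ is again a vector times one value of $F$. We represent $\xi_s$, together with the term $\vartheta\int\Lambda F\,d\mu$, by a scaled translate of a block for $(i,(-1)^s\eta\vartheta)$. These blocks are chosen after $h$, with much smaller radii and tolerances. This gives (B1).

For (B2), let $(P,w)$ be given with $P\in\mathcal J_{i+1}$. The values of the $s+1$ target functionals on $P$ are bounded, and their sum is $\sum_jw_j+o(1)$. Add $p(t)\mathfrak m_i$ to $P$, with $\deg p<s$. This changes the $a$-th value by $\eta^{-1}(-1)^a\binom sa p(ah)$, and every list of changes with sum zero is attainable.

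We can therefore match the sum of $w$ on each block, after altering $w$ by $o(1)$. The required polynomial has $p^{(a)}(0)=O(\eta h^{-a})$, so $\|p\|=O(h^{2/3})$. The map $P'=P+p\,\mathfrak m_i$ lies in $\mathcal J_i$ and is admissible for the blocks with $a\ge1$.

For the block $a=0$, let $Y$ be the sum of the terms of $\Phi P'$ outside $\mathcal J_i$. Let $\chi_h$ be a cutoff at radius $h/2$. A term with coefficient $O(\eta^j)$ and $y$-degree $\delta$ contributes $O(\eta^jh^{\delta-\nu})$ to $\|\chi_hY\|$, where the factor $p$ counts as one power of $\eta$.

* In case 1, the terms of $Y$ come from monomials of $y$-degree at least $\nu$, from $y_1^a\mathfrak m_i$ with $a\ge1$, or from $p\,\mathfrak m_i$. The first kind has $j\ge1$ and $\delta\ge\nu-j$, and contributes $O(\eta/h)$. The other two have $j\ge2$ and $\delta\ge\nu-s+1-j$, and contribute $O(\eta^2h^{-s-1})=O(h^{s-5/3})$.
* In case 2, the substitution does not lower degrees. The terms of $Y$ come from multiples of $\mathfrak m_{i+1}$ with at least two replacements, or from $p\,\mathfrak m_i$ with at least one. They have $j\ge2$ and $\delta\ge\nu-1$, and contribute $O(\eta^2/h)=O(h^{1/3})$.
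* In case 3, $Y=0$.

Thus $\|\chi_hY\|\to0$. Since $\partial_iY(0)=0$, the map $\Phi P'-Y\in\mathcal J_i$ is admissible for the block $a=0$. The required correction is the sum of a fixed cutoff of $p\,\mathfrak m_i$, the map $-\Phi^{-1}(\chi_hY)$, and the corrections of the blocks, the first of which is transformed by $\Phi^{-1}$. Rule 1 follows.

**Rule 2.** *Let $n\ge2$ and $\vartheta\ne0$. If $(\nu,0)$ has blocks of size $N$, then $(\nu+1,\vartheta)$ has blocks of size $N+1$.*

Here $\partial_\nu F=\partial_{y_1}^{\nu-1}F_1$. Let $x_h$ be the point with $y_1=h$ and all other coordinates zero, and put $K=\vartheta\,\nu!\,h^{-\nu}$. Taylor's formula gives a probability measure $\mu$ on the segment from $0$ to $x_h$ with
$$KF_1(x_h)-K\sum_{a<\nu}\frac{h^a}{a!}\,\partial_{y_1}^aF_1(0)=\vartheta\int\Lambda F\,d\mu.$$
The second term on the left equals $\partial_\nu(AF)(0)$ for a polynomial $A(y_1)$ with $A(0)\ne0$. Represent it by a block for $(\nu,0)$ applied to $AF$.

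The first term is a single evaluation, which we modify. If $\mathfrak m_{\nu+1}=y_2e_1$, move $x_h$ by $1/K$ in the $y_2$-direction. If $\mathfrak m_{\nu+1}=e_2$, add $F_2(x_h)$. If $\nu=r$, change nothing. The modification adds $\partial_{\nu+1}F(0)+O(h)\|F\|$, which gives (B1).

For $P\in\mathcal J_{\nu+1}$, the block functional vanishes and the single evaluation equals $\sum_jw_j+o(1)$. Adding $zh\,\mathfrak m_\nu$ transfers the amount $z\vartheta\nu$ from the former to the latter. A bounded $z$ thus matches both sums, up to $o(1)$, by a correction of norm $O(h)$. Since $A\,(P+zh\,\mathfrak m_\nu)\in\mathcal J_\nu$, the block supplies the remaining correction, which we divide by $A$. Rule 2 follows.

By Rule 1, $(i,0)$ has blocks of size $\prod_{l<i}(s_l+1)$. For $i=r+1$ this is $W$, which settles $n=1$. For $n\ge2$, the sizes for $i=\nu$ and $i=\nu+1$ are $\frac12(\nu+1)!$ and $(\nu+1)!$. By Rule 2, every $(\nu+1,\vartheta)$ with $\vartheta\ne0$ has blocks that are smaller than the latter by $\frac12(\nu+1)!-1$. Rule 1 preserves this difference. Hence $(r+1,1)$ has blocks of size $W+1-\frac12(\nu+1)!$. ◁
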